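# EXISTENCE, STABILITY AND RATE OF CONVERGENCE FOR MONOTONE HOMOGENEOUS CONTRACTIVE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In this paper, we determine which conditions
$$d(Tx,Ty)\le\Phi\big(d(x,y),d(x,Tx),d(y,Ty),d(x,Ty),d(y,Tx)\big),$$
with $\Phi$ continuous, nondecreasing and positively homogeneous, force a fixed point in every complete metric space. This happens if and only if one explicit real sequence, defined recursively from $\Phi$, breaks off or fails to be subadditive. The Picard iteration then converges geometrically, and it is stable whenever the fixed point is unique. For linear $\Phi$ we obtain the exact range of the five coefficients, which is larger than that of Hardy and Rogers, and for positive symmetric coefficients we find the exact worst-case rate. The existence question is decidable when $\Phi$ is built from sums, maxima, minima and nonnegative rational coefficients. It is undecidable when negative coefficients are allowed.

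**KEYWORDS:** contractive condition, stability, rate of convergence, Hardy–Rogers mappings, Berinde contractions, decidability.

**AMS Subject Classification:** 47H09, 47H10, 54H25.

## 1. Introduction and preliminaries

Let $(X,d)$ be a nonempty metric space and $T:X\to X$ a mapping, not necessarily continuous. We write $F(T)$ for its set of fixed points and $R(x)=d(x,Tx)$ for the residual at $x$. For each contractive condition one asks whether it guarantees a fixed point, how fast that point can be approximated, and whether the approximation tolerates errors. These questions have mostly been treated one condition at a time.

In 1968 and 1972, Kannan [15] and Chatterjea [5] proved fixed point theorems for two special cases of
$$d(Tx,Ty)\le a\,d(x,y)+b_1d(x,Tx)+b_2d(y,Ty)+c_1d(x,Ty)+c_2d(y,Tx),\tag{1.1}$$
where the coefficients are nonnegative. In 1973, Hardy and Rogers [12] showed that $a+b_1+b_2+c_1+c_2<1$ suffices in complete spaces. In 1976, Bogin [4] allowed the sum to equal $1$ when $b_1=b_2>0$ and $c_1=c_2>0$.

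Zamfirescu [20] and Ćirić [7] used maxima in place of sums. In 1977, Rhoades [18] compared a long list of such conditions, and Kincses and Totik [16] later supplied further theorems and counterexamples. Sufficient conditions for general functions of the five distances were given by Husain and Sehgal [14] and by Popa [17]. On convex sets, Greguš [10] reached $a+2b=1$ for $0<a<1$, $b_1=b_2=b$ and $c_1=c_2=0$, and Göhde [9] allowed larger coefficients in the setting of Schauder's theorem. Convergence criteria for an individual mapping of Kannan or Chatterjea type are given in [13].

In 2004, Berinde [2] proved a fixed point theorem for the *weak contractions*
$$d(Tx,Ty)\le\delta\, d(x,y)+L\,d(y,Tx),\qquad 0<\delta<1,\ L\ge0.\tag{1.2}$$
Since $L$ is arbitrary, the sum of the coefficients in (1.1) does not decide existence. Stability, in the sense of Harder and Hicks [11], was studied for implicit relations in [3]. In 2019, Chumpungam and Kettapun [6] studied the stability and the rate of three-step iterations for weak contractions which also contract towards a fixed point. The Kannan, Chatterjea, Zamfirescu, Ćirić and Berinde conditions recalled in [6] all have the following form.

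**Definition 1.1.** Let $\Phi:[0,\infty)^5\to[0,\infty)$. A mapping $T$ is a *$\Phi$-contraction* if, for all $x,y\in X$,
$$d(Tx,Ty)\le\Phi\big(d(x,y),d(x,Tx),d(y,Ty),d(x,Ty),d(y,Tx)\big).\tag{1.3}$$
We say that $\Phi$ has the *fixed point property* if every $\Phi$-contraction of a nonempty complete metric space has a fixed point. We call $\Phi$ *admissible* if it is continuous, nondecreasing in each variable and positively homogeneous of degree one.

Interchanging $x$ and $y$ shows that the $\Phi$-contractions are exactly the $\tilde\Phi$-contractions, where
$$\tilde\Phi(t,p,q,u,v)=\min\{\Phi(t,p,q,u,v),\ \Phi(t,q,p,v,u)\}.$$
For $\tilde\Phi$ it is enough to check (1.3) for one ordering of each pair of distinct points. We put $\Psi(t,u,v)=\tilde\Phi(t,1,1,u,v)$.

**Definition 1.2.** The *test sequence* of an admissible $\Phi$ is given by $g(0)=0$, $g(1)=1$ and
$$g(n+1)=\min\{u\ge g(n):\ \Psi(g(n),u,g(n-1))\ge g(n)\}.\tag{1.4}$$
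If the set in (1.4) is empty for some $n$, the sequence *breaks off*. It is *subadditive* if $g(m+n)\le g(m)+g(n)$ for all $m,n$.

Our main result, Theorem 2.6, states that an admissible $\Phi$ has the fixed point property if and only if its test sequence breaks off or is not subadditive. To our knowledge, no necessary and sufficient condition was known even for (1.1). Theorem 2.10 solves that case in closed form. For example, when the five coefficients equal $k$, the Hardy–Rogers condition is $k<1/5$, while the exact condition is $k<3/13$.

Section 2 also treats stability, nonhomogeneous conditions on bounded spaces, and multi-step iterations on convex sets. Section 3 is about decidability and Section 4 is about exact rates.

The proofs extract an isometry from orbits that do not converge fast enough. This recalls Edelstein's observation [8] that a nonexpansive mapping acts isometrically on its limit sets. Here $T$ need not be nonexpansive and $X$ need not be compact, and the isometry lives on a new space.

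## 2. Convergence Theorem and Stability

**Definition 2.1.** Let $\Phi$ be nondecreasing. An *obstruction* for $\Phi$ is a nondecreasing subadditive sequence $h$ such that $h(0)=0<h(1)$ and
$$h(n)\le\tilde\Phi\big(h(n),h(1),h(1),h(n+1),h(n-1)\big),\qquad n\ge1.\tag{2.1}$$

For instance, if $\tilde\Phi(0,0,s,s,0)\ge s>0$, then $h(n)=s$ for $n\ge1$ defines an obstruction, which we call *constant*.

**Lemma 2.2.**

(i) If a nondecreasing $\Phi$ has an obstruction $h$, then some isometry of a complete metric space is a $\Phi$-contraction without fixed points. The space is bounded if $h$ is bounded.

(ii) An admissible $\Phi$ has an obstruction if and only if its test sequence is infinite and subadditive.

*Proof.* (i) Since $h$ is nondecreasing and subadditive, $d(i,j)=h(|i-j|)$ is a metric on $\mathbb Z$. It is complete because nonzero distances are at least $h(1)$. For $Ti=i+1$, inequality (2.1) is the contractive condition for the pair $(i,i+n)$.

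(ii) An infinite subadditive test sequence is itself an obstruction. Conversely, let $h$ be an obstruction. By homogeneity we may assume $h(1)=1$. We show by induction that $g(n)$ exists and that $\lambda_n=g(n)/h(n)$ is nonincreasing for $n\ge1$.

Suppose this holds up to $n$, and put $\lambda=\lambda_n\le1$. Then $g(n-1)\ge\lambda h(n-1)$, so
$$\Psi\big(g(n),\lambda h(n+1),g(n-1)\big)\ge\lambda\,\Psi\big(h(n),h(n+1),h(n-1)\big)\ge\lambda h(n)=g(n).$$
Also $\lambda h(n+1)\ge g(n)$. Hence $g(n+1)$ exists and $g(n+1)\le\lambda h(n+1)$, which completes the induction. Finally, for $m,n\ge1$,
$$g(m+n)\le\lambda_{m+n}\big(h(m)+h(n)\big)\le g(m)+g(n).\qquad\square$$

**Lemma 2.3.** Let $\Phi$ be nondecreasing. Let $e$ be a pseudometric on $\{\dots,-2,-1,0\}$ such that $0<\sup_i e(i,i+1)<\infty$ and, for $i<j\le-1$,
$$e(i+1,j+1)\le\tilde\Phi\big(e(i,j),e(i,i+1),e(j,j+1),e(i,j+1),e(j,i+1)\big).\tag{2.2}$$
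Then $h(n)=\sup\{e(i,j):|i-j|\le n\}$ is an obstruction.

*Proof.* Clearly $h$ is nondecreasing and $h(0)=0<h(1)$. By the triangle inequality it is finite and subadditive. If $0<j-i\le n$, the five arguments in (2.2) are at most $h(n),h(1),h(1),h(n+1),h(n-1)$, respectively. Every pair of distinct indices has the form $(i+1,j+1)$ with $i,j\le-1$. Taking the supremum gives (2.1). $\square$

**Lemma 2.4.** Let $\Phi$ be admissible with $\tilde\Phi(0,0,1,1,0)<1$. There is $M\ge1$ such that every $\Phi$-contraction satisfies
$$R(y)\le M\big(d(x,y)+R(x)\big),\qquad x,y\in X.\tag{2.3}$$

*Proof.* Choose $\eta\in(0,1)$ with $\theta=\tilde\Phi(\eta,\eta,1,1,\eta)<1$. Put $s=d(x,y)+R(x)$ and $q=R(y)$. If $s>\eta(q+s)$, then $q\le s/\eta$.

Suppose $s\le\eta(q+s)$. Since $d(x,Ty)\le q+s$ and $d(y,Tx)\le s$, we get $d(Tx,Ty)\le\theta(q+s)$. Thus
$$q\le d(y,Tx)+d(Tx,Ty)\le s+\theta(q+s),$$
and $q\le2s/(1-\theta)$. $\square$

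**Lemma 2.5.** Let $\Phi$ be admissible and have no obstruction. Then (2.3) holds. Moreover, there are $K_0>0$ and $\rho\in(0,1)$, depending only on $\Phi$, such that for every $\Phi$-contraction and every sequence $\{y_n\}$,
$$R(y_n)\le K_0U_n,\qquad\text{where }\ U_n=\rho^nR(y_0)+\sum_{i<n}\rho^{\,n-1-i}\varepsilon_i,\quad\varepsilon_i=d(y_{i+1},Ty_i).\tag{2.4}$$

*Proof.* There is no constant obstruction, so Lemma 2.4 applies. We claim that there is $N\ge2$ such that, for all $\Phi$-contractions and all points $y_0,\dots,y_N$,
$$R(y_N)\le\Big(1-\frac1N\Big)\max_{i<N}R(y_i)+N\max_{i<N}\varepsilon_i.\tag{2.5}$$

Suppose not. For each $N$ take a counterexample and rescale its metric so that $R(y_N)=1$. Then $R(y_i)<N/(N-1)$ and $\varepsilon_i<1/N$ for $i<N$. Put $y_{N+1}=Ty_N$ and
$$e_N(i,j)=d(y_{N+1+i},y_{N+1+j}),\qquad -N-1\le i,j\le0.$$
We have $e_N(-1,0)=1$ and $e_N(i,i+1)\le N/(N-1)+1/N$. A diagonal subsequence therefore converges pointwise to a pseudometric $e$ with $\sup_ie(i,i+1)=1$.

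Replacing each $Ty_i$ by $y_{i+1}$ changes the distances in (1.3) by at most $2/N$. By continuity, $e$ satisfies (2.2). Lemma 2.3 now gives an obstruction. This contradiction proves the claim.

Define $\rho$ by $\rho^N=1-1/(2N)$, and let $K_0=\max\{2N^2,(2M/\rho)^N\}$. Note that $U_{n+1}=\rho U_n+\varepsilon_n$. By (2.3), $R(y_{n+1})\le M(2R(y_n)+\varepsilon_n)$. Induction gives $R(y_n)\le(2M/\rho)^nU_n$, which proves (2.4) for $n<N$.

Let $n\ge N$ and assume (2.4) for smaller indices. For $n-N\le i<n$, both $U_i$ and $\varepsilon_i$ are at most $\rho^{-N}U_n$. Applying (2.5) to $y_{n-N},\dots,y_n$, we obtain
$$R(y_n)\le\big((1-1/N)K_0+N\big)\rho^{-N}U_n\le K_0U_n.\qquad\square$$

**Theorem 2.6.** Let $\Phi$ be admissible. The following are equivalent:

(i) $\Phi$ has the fixed point property;

(ii) every isometry of a nonempty complete metric space which is a $\Phi$-contraction has a fixed point;

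(iii) the test sequence (1.4) breaks off or is not subadditive;

(iv) there are $K>0$ and $\rho\in(0,1)$, depending only on $\Phi$, such that for every $\Phi$-contraction of a complete metric space and every $x$, the sequence $\{T^nx\}$ converges to a fixed point $x^*$ and
$$d(T^nx,x^*)\le K\rho^n\,d(x,Tx),\qquad n\ge0.$$

*Proof.* The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are clear, and (ii)$\Rightarrow$(iii) follows from Lemma 2.2.

Assume (iii). By Lemma 2.2 there is no obstruction, so Lemma 2.5 gives $R(T^nx)\le K_0\rho^nR(x)$. Hence $\{T^nx\}$ is Cauchy, and its limit $x^*$ satisfies the estimate with $K=K_0/(1-\rho)$. By (2.3),
$$R(x^*)\le M\big(d(T^nx,x^*)+R(T^nx)\big)\to0,$$
so $Tx^*=x^*$. $\square$

**Example 2.7.** For (1.2) we have $\Psi(1,u,0)=\delta<1$, so the test sequence breaks off at once. For Zamfirescu's function $\max\{at,b(p+q),c(u+v)\}$, with $a<1$ and $0<b,c<1/2$, we get $g(2)=1/c>2g(1)$. For Ćirić's function $k\max\{t,p,q,u,v\}$, with $0<k<1$, we get $g(n)=k^{1-n}$ for $n\ge1$, which grows too fast to be subadditive.

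The usual argument compares two consecutive Picard steps. It needs $\Psi(1,2,0)<1$, so it covers only those conditions whose test sequence already fails at $g(2)$.

**Definition 2.8** ([11], in the form used in [6]). An iteration $x_{n+1}=Wx_n$ converging to $x^*\in F(T)$ is *$T$-stable* if, for every sequence $\{y_n\}$, we have $d(y_{n+1},Wy_n)\to0$ exactly when $y_n\to x^*$.

**Theorem 2.9.** Let $\Phi$ be admissible and have the fixed point property. Let $T$ be a $\Phi$-contraction of a complete metric space. With the notation of (2.4) and Theorem 2.6, every sequence $\{y_n\}$ satisfies
$$\operatorname{dist}(y_n,F(T))\le KK_0U_n.$$
If $T$ has only one fixed point, the Picard iteration is $T$-stable. The fixed point is unique for all such $T$ if and only if $\Phi(1,0,0,1,1)<1$.

*Proof.* Theorem 2.6(iv) with $n=0$ gives $\operatorname{dist}(y,F(T))\le KR(y)$. The estimate now follows from (2.4).

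Let $F(T)=\{x^*\}$. If $\varepsilon_n\to0$, then $U_n\to0$ and so $y_n\to x^*$. If $y_n\to x^*$, then (2.3) gives
$$\varepsilon_n\le d(y_{n+1},y_n)+M\,d(y_n,x^*)\to0.$$

Two distinct fixed points force $\Phi(1,0,0,1,1)\ge1$. Conversely, this inequality makes the identity of a two-point space a $\Phi$-contraction. $\square$

We next solve the linear case.

**Theorem 2.10.** Let $a,b_1,b_2,c_1,c_2\ge0$. Put $c=\min\{c_1,c_2\}$, $c'=\max\{c_1,c_2\}$, $s=b_1+b_2+c$ and
$$\sigma=\begin{cases}a+s+c,& s\le c',\\[2pt] a+s+cc'/s,& s>c'.\end{cases}$$
Condition (1.1) has the fixed point property if and only if $\sigma<1$. In particular, if $b_1=b_2=b$, $c_1=c_2=c$ and $b+c>0$, the exact condition is
$$a+2c+\frac{4b^2}{2b+c}<1.\tag{2.6}$$

*Proof.* By Lemma 2.2 and Theorem 2.6, we must show that an obstruction exists exactly when $\sigma\ge1$. For nondecreasing $h$, inequality (2.1) reads $h\le\mathcal Ah$, where
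$$\mathcal Ah(n)=a\,h(n)+(s-c)h(1)+c\,h(n+1)+c'h(n-1),\qquad n\ge1.$$

*Case $s\le c'$.* An obstruction has $h(2)\le2h(1)$. Hence $h(1)\le\mathcal Ah(1)\le\sigma h(1)$, and $\sigma\ge1$. Conversely, let $\sigma\ge1$ and $h(n)=n$. Since $a+c+c'\ge\sigma$,
$$\mathcal Ah(n)=\sigma+(a+c+c')(n-1)\ge n,$$
so $h$ is an obstruction.

*Case $s>c'$.* Put $\tau=c'/s\in[0,1)$ and $h_0(n)=1-\tau^n$, with $\tau^0=1$. This sequence is nondecreasing and concave, hence subadditive. We have
$$\mathcal Ah_0(n)=a(1-\tau^n)+(s-c)(1-\tau)+c(1-\tau^{n+1})+s\tau(1-\tau^{n-1})=\sigma h_0(n).$$
Thus $h_0$ is an obstruction if $\sigma\ge1$.

Let $\sigma<1$ and suppose that $h$ is an obstruction. Put
$$\kappa=a+c+c'=\sigma-(s-c)(1-\tau)<1.$$
Then $h(n)\le(s-c)h(1)+\kappa h(n+1)$. Iterating this and using $h(n+m)\le(n+m)h(1)$, we get $h(n)\le(s-c)h(1)/(1-\kappa)$. Therefore $\lambda=\sup_{n\ge1}h(n)/h_0(n)$ is finite and positive. But $h\le\mathcal Ah\le\lambda\sigma h_0$ gives $\lambda\le\sigma\lambda$, a contradiction.

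Finally, for symmetric coefficients $s=2b+c$ and $s+c^2/s=2c+4b^2/s$, which gives (2.6). $\square$

On bounded spaces, homogeneity can be dropped if uniqueness is also required.

**Theorem 2.11.** Let $\Phi$ be nondecreasing and upper semicontinuous. Every $\Phi$-contraction of a nonempty bounded complete metric space has exactly one fixed point if and only if $\Phi$ has no bounded obstruction and $\Phi(t,0,0,t,t)<t$ for all $t>0$. In that case the Picard iteration converges and is $T$-stable on these spaces.

*Proof.* Necessity follows from Lemma 2.2(i) and from the identity of a two-point space.

Assume both conditions. Uniqueness follows from the second. We first note that
$$d(x_n,z_n)\to0\ \text{ and }\ R(x_n)\to0\quad\Longrightarrow\quad R(z_n)\to0.\tag{2.7}$$
Indeed, a positive subsequential limit $s$ of $R(z_n)$ would satisfy $s\le\tilde\Phi(0,0,s,s,0)$ and give a constant obstruction.

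Let $d(y_{n+1},Ty_n)\to0$, and suppose that $R(y_{n_k})\to s>0$ along a subsequence. Along a further subsequence, $d(y_{n_k+1+i},y_{n_k+1+j})$ converges for all $i,j\le0$. The limit $e$ is a bounded pseudometric with $e(-1,0)=s$, and it satisfies (2.2) by upper semicontinuity. Lemma 2.3 gives a bounded obstruction. Hence $R(y_n)\to0$.

If $d(y_{m_k},y_{n_k})\to t$ with $m_k,n_k\to\infty$, then $t\le\Phi(t,0,0,t,t)$, so $t=0$. Thus $\{y_n\}$ is Cauchy, and by (2.7) its limit $x^*$ is fixed. This applies in particular to Picard orbits. Conversely, if $y_n\to x^*$, then (2.7) gives $R(y_n)\to0$, and so $d(y_{n+1},Ty_n)\to0$. $\square$

On convex sets more conditions force a fixed point, and the Picard iteration may fail to find it. For example, $Tx=-x$ on $\mathbb R$ satisfies Greguš's condition. We show that a suitable multi-step iteration always succeeds.

A *scheme* is a formal expression obtained from the variable $x$ by finitely many operations $W\mapsto TW$ and $(W_1,W_2)\mapsto(1-\lambda)W_1+\lambda W_2$, with constants $\lambda\in[0,1]$. One step of the Mann, Ishikawa or Noor iteration, or of the iteration (1.13) in [6], is a scheme.

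**Theorem 2.12.** Let $\Phi$ be admissible. Suppose that every $\Phi$-contraction of a nonempty closed convex subset of a Banach space has a fixed point. Then there are a scheme $W$ and a constant $K$, depending only on $\Phi$, such that for every such mapping and every $x_0$, the iteration $x_{n+1}=Wx_n$ converges to a fixed point $x^*$ and
$$\|x_n-x^*\|\le K2^{-n}R(x_0).$$
If the fixed point is unique, this iteration is $T$-stable.

*Proof.* Let $P$ be the closed convex set of probability vectors in $\ell_1(\omega_1)$. For $x\in P$, let $\tau(x)<\omega_1$ be the least ordinal above the countable support of $x$, and let $Tx$ be the unit vector at $\tau(x)$. This mapping has no fixed point. If $\tau(x)\le\tau(y)$, then
$$\|y-Ty\|=\|x-Ty\|=2\ge\|Tx-Ty\|.$$
So $T$ would be a $\Phi$-contraction if $\tilde\Phi(0,0,1,1,0)\ge1$. Hence Lemma 2.4 applies.

We claim that some scheme satisfies $R(Wx)\le R(x)/(2M)$ for all the mappings in question and all $x$. Suppose not. For each scheme $W$ choose a mapping $T_W:C_W\to C_W$ and a point at which the inequality fails. That point is not fixed. After translating and rescaling, it is $0$ and has residual $1$.

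In the $\ell_\infty$-sum $Z$ of the underlying spaces, let $C=\{z\in Z:z_W\in C_W\text{ for all }W\}$ and $Tz=(T_Wz_W)_W$. By (2.3), $\|z_W-T_Wz_W\|\le M(\|z\|+1)$. So $T$ maps $C$ into $C$ and bounded sets to bounded sets. It is a $\Phi$-contraction because $\Phi$ is nondecreasing. The set $C_0=\{W0:W\text{ a scheme}\}$ is convex and $T$-invariant. The coordinate $W$ shows that $R(W0)>1/(2M)$.

Take an ultrapower of $Z$ along a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\hat C$ be the convex set of classes of bounded sequences in $C_0$. It is closed. Indeed, if $(z_n)$ represents a point of its closure, then $\lim_{\mathcal U}\operatorname{dist}(z_n,C_0)=0$. Points of $C_0$ within $\operatorname{dist}(z_n,C_0)+1/n$ of $z_n$ then represent the same class.

For each point of $\hat C$ choose one representative $(z_n)$ in $C_0$, and map the point to the class of $(Tz_n)$. By continuity of $\Phi$ this is a $\Phi$-contraction of $\hat C$. All its residuals are at least $1/(2M)$, contrary to the hypothesis. The claim follows.

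Induction on the construction of $W$, using (2.3), gives a constant $K_W$ with $\|Wx-x\|\le K_WR(x)$. Since $R(x_n)\le2^{-n}R(x_0)$, the iterates converge and the estimate holds with $K=2K_W$. The limit is fixed by (2.3). In particular, $\operatorname{dist}(y,F(T))\le KR(y)$ for all $y$.

Let $F(T)=\{x^*\}$ and $\varepsilon_n=\|y_{n+1}-Wy_n\|$. By (2.3),
$$R(y_{n+1})\le\tfrac12R(y_n)+M\varepsilon_n,\qquad\varepsilon_n\le\|y_{n+1}-y_n\|+K_WM\|y_n-x^*\|.$$
These inequalities give the two directions of $T$-stability. $\square$

## 3. The Decidability Theorem

An *expression* is built from the variables $t,p,q,u,v$ by finitely many sums, maxima, minima and multiplications by rational constants. It is *positive* if all these constants are nonnegative. A positive expression defines an admissible function.

We use Tarski's theorem [19] that the first-order theory of the ordered field of real numbers is decidable.

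**Theorem 3.1.** There is an algorithm which decides whether a given positive expression $\Phi$ has the fixed point property.

*Proof.* A failure of the test sequence is visible after finitely many steps. We show that its success also has a finite proof.

A *certificate of size $N\ge1$* consists of real numbers $h(0),\dots,h(N)$, $B\ge0$, $D$ and $\tau\in[0,1)$. We extend $h$ by
$$h(N+j)=h(N)+Bj+D(1-\tau^j),\qquad j\ge0,\tag{3.1}$$
and require the following:

(a) $h(0)=0$, $1=h(1)\le\dots\le h(N+1)$, and (2.1) holds for $n\le N$;

(b) for all real $j\ge0$ and $z\in[0,1]$, the numbers $H_i=h(N)+B(j+i)+D(1-z\tau^i)$, $i=0,1,2$, satisfy $H_1\le\Psi(H_1,H_2,H_0)$;

(c) $h(m+n)\le h(m)+h(n)$ for $m,n\le N$;

(d) if $D<0$, then $h(m)\ge Bm$ for $m\le N$, and $h(N)+D\ge BN$.

*Step 1: a certificate gives an obstruction.* The increments of $h$ beyond $N$ lie between $h(N+1)-h(N)$ and $B$, so $h$ is nondecreasing. Condition (b) with $z=\tau^j$ gives (2.1) for $n>N$.

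If $D\ge0$, these increments are nonincreasing. Then $h(m+n)-h(m)-h(n)$ is nonincreasing in each variable from $N$ on, and (c) gives subadditivity. If $D<0$, the increments are at most $B$, and (d) gives $h(m)\ge Bm$ for all $m$. Hence $h(m+n)-h(n)\le Bm\le h(m)$ for $n\ge N$. With (c), this again gives subadditivity.

In Steps 2 and 3 we assume that $g$ is infinite and subadditive, and we find a certificate. The function $\tilde\Phi$ is piecewise linear and nondecreasing on $\mathbb R^5$. Thus at each point $P$ there is a nondecreasing, positively homogeneous, piecewise linear function $\Lambda_P$ such that
$$\tilde\Phi(P+\xi)=\tilde\Phi(P)+\Lambda_P(\xi)\quad\text{for all small }\xi.\tag{3.2}$$

*Step 2: $g$ is bounded.* If $g$ is eventually constant, it is a certificate with $B=D=\tau=0$. Otherwise let $\ell=\lim g(n)$ and $w_n=\ell-g(n)>0$. By continuity, $\Psi(\ell,\ell,\ell)\ge\ell$. Strict inequality would give $g(n+1)=g(n)$ in (1.4) for all large $n$, so equality holds. By (3.2), for small $\alpha,\beta,\gamma\ge0$,
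$$\Psi(\ell-\alpha,\ell-\beta,\ell-\gamma)=\ell-L(\alpha,\beta,\gamma),$$
where $L$ is nondecreasing and positively homogeneous.

Choose $N$ so that this formula holds on $[0,w_N]^3$ and $w_n\le1$ for $n\ge N/2$. Put $\tau=\inf_{n\ge N}w_{n+1}/w_n<1$. For $n>N$,
$$w_n\ge L(w_n,w_{n+1},w_{n-1})\ge w_{n-1}L(\tau,\tau^2,1).$$
Hence $\tau\ge L(\tau,\tau^2,1)$.

Take $h=g$ up to $N$, $B=0$ and $D=w_N$. The last inequality gives (b), and $h(N+1)\ge g(N+1)$ gives (a). If $1\le m\le n\le N$ and $m+n>N$, then
$$h(m+n)\le\ell\le g(n)+1\le g(n)+g(m).$$
So (c) holds, and (d) is vacuous.

*Step 3: $g$ is unbounded.* The increments $\Delta_n=g(n)-g(n-1)$ lie in $[0,1]$. Apply homogeneity and (3.2) at $P=(1,0,0,1,1)$. There is $t_0$ such that, for $t\ge t_0$ and $\alpha,\beta\in[0,1]$,
$$\Psi(t,t+\beta,t-\alpha)=\kappa t+L(\alpha,\beta),$$
where now $\kappa=\tilde\Phi(P)$ and $L(\alpha,\beta)=\Lambda_P(0,1,1,\beta,-\alpha)$. If $\kappa<1$, then (2.1) fails for $g$ at large $n$. If $\kappa>1$, then $g$ is eventually constant. Hence $\kappa=1$, and for large $n$,
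$$\Delta_{n+1}=f(\Delta_n),\qquad f(\alpha)=\min\{\beta\in[0,1]:L(\alpha,\beta)\ge0\}.$$
The function $f$ is defined on an interval and is nondecreasing. Its graph is a finite union of points and segments. So $\{\Delta_n\}$ is eventually monotone, with some limit $B\ge0$.

If $\{\Delta_n\}$ is eventually constant, put $\tau=0$. Otherwise it is eventually strictly monotone and lies in an open interval with endpoint $B$ on which $f$ is affine. On that interval $f(\alpha)=B+\tau(\alpha-B)$ for some $\tau\in(0,1)$. In both cases, for large $N$, the sequence $h=g$ has the form (3.1) with $D=(\Delta_{N+1}-B)/(1-\tau)$, and $g(N)-|D|\ge t_0$.

For $z\in(0,1]$, the numbers in (b) satisfy $H_1\ge t_0$ and $H_2-H_1=f(H_1-H_0)$. This proves (b), the case $z=0$ following by continuity. Conditions (a) and (c) hold because $g$ is an obstruction. Finally,
$$g(m)\ge\lim_n\big(g(m+n)-g(n)\big)=Bm$$
for every $m$. Together with (3.1), this gives (d).

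*Step 4: the algorithm.* For $N=1,2,\dots$, decide the following two first-order sentences:

- the test sequence breaks off or violates subadditivity by index $N$;
- a certificate of size $N$ exists.

By Steps 2 and 3, one of them is eventually true. By Step 1, Lemma 2.2 and Theorem 2.6, the first proves the fixed point property and the second refutes it. $\square$

Positivity cannot be dropped. A Wang tile is a unit square with coloured sides, and adjacent tiles must agree on their common side. Berger [1] proved that no algorithm decides whether translates of a given finite set of Wang tiles can tile the plane. By compactness, they can if they tile arbitrarily large squares.

**Theorem 3.2.** No algorithm decides whether a given expression $\Phi\ge0$, with negative constants allowed, has the fixed point property.

*Proof.* Let $\mathcal W$ be a nonempty finite set of tiles. Choose distinct rational *codes* $\langle w,k\rangle\in(1,2)$ for $w\in\mathcal W$ and $k\in\mathbb Z/3\mathbb Z$. We call $k$ the *residue* of the code. Let $V$ consist of $0$, $1$ and the codes. Choose a rational $\eta>0$ such that distinct elements of $V$ differ by more than $10\eta$.

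Let $S$ consist of the following triples $(\alpha,\beta,\gamma)$ and their mirror images $(\alpha,\gamma,\beta)$:

1. all $(1,\langle w,2\rangle,0)$;
2. all $(\langle w,2\rangle,\langle w',0\rangle,1)$;
3. all $(\langle w,k\rangle,\langle w',k+1\rangle,\langle w'',k-1\rangle)$ such that $w'$ fits above $w$ and $w''$ fits to the right of $w$.

Define the expression
$$\Phi=\max\Big\{0,\ 2p-\frac2\eta\min_{(\alpha,\beta,\gamma)\in S}\max\{|q-p|,|t-\alpha p|,|u-\beta p|,|v-\gamma p|\}\Big\}.$$
We show that $\Phi$ fails to have the fixed point property exactly when $\mathcal W$ tiles the plane.

Let $(w_{ij})$ be a tiling. On $\mathbb N$ put $d(i,i+1)=1$, and $d(i,j)=\langle w_{ij},j-i\rangle$ for $j-i\ge2$. All nonzero distances lie in $[1,2]$, so this is a complete metric. For the shift $Ti=i+1$, the right side of (1.3) equals $2$ at every pair of distinct points. Thus $T$ is a $\Phi$-contraction without fixed points.

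Conversely, let $T$ be a $\Phi$-contraction without fixed points. Choose an orbit $\{x_n\}$ on which $T$ is injective; if an orbit repeats a point, start on its cycle. Rescale so that $R(x_0)=1$. If $x_i\ne x_j$, then $Tx_i\ne Tx_j$, so the right side of (1.3) is positive.

The pairs $(x_0,x_i)$ show that $|R(x_i)-1|<\eta$ for all $i$. It follows that each $d(x_i,x_j)$ lies within $4\eta$ of a unique element $[i,j]$ of $V$, and that
$$\big([i,j],[i,j+1],[i+1,j]\big)\in S\quad\text{whenever }x_i\ne x_j.$$

We argue by induction on $n=j-i$. For $n=1$ the third entry is $0$, so the triple has type 1. For $n=2$ the first entry is then a code and the third is $1$, so the triple has type 2. For $n\ge3$ the first and third entries are codes with residues $n$ and $n-1$. No mirror image has this form. So the triple has type 3, and its second entry is a code with residue $n+1$.

The tiles named by the codes $[i,j]$ therefore tile $\{(i,j):i\ge0,\ j\ge i+3\}$. This region contains arbitrarily large squares, so $\mathcal W$ tiles the plane. Berger's theorem completes the proof. $\square$

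## 4. The Rate of Convergence Theorem

Let $\Phi$ be admissible and have the fixed point property. The *rate* of a Picard orbit of a $\Phi$-contraction in a complete space is
$$\limsup_{n\to\infty}d(T^nx,x^*)^{1/n}=\limsup_{n\to\infty}R(T^nx)^{1/n}<1.$$
The two limits agree by Theorem 2.6 and the triangle inequality. A *similarity of ratio $\rho$* is a mapping with $d(Tx,Ty)=\rho\,d(x,y)$ for all $x,y$. Just as isometries decide existence, similarities decide the rate.

**Theorem 4.1.** Let $\Phi$ be admissible and have the fixed point property, and let $0<\rho<1$. Some Picard orbit of a $\Phi$-contraction has rate $\rho$ if and only if some similarity of ratio $\rho$, on a complete metric space with at least two points, is a $\Phi$-contraction.

*Proof.* Such a similarity has a point which is not fixed, and the orbit of that point has rate $\rho$.

Conversely, let $\{x_n\}$ be an orbit of rate $\rho$. Put $\psi_n=\rho^{-n}R(x_n)$, so that $\limsup\psi_n^{1/n}=1$. We use the classical device of Pólya peaks. Given $k\ge1$, choose a large $m$ with $\psi_m\ge\exp(-m/(2k))$. Let $n_k$ maximize $\psi_n\exp(-|n-m|/k)$ over $n\ge0$.

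For $n<k$ this quantity is $O(\exp(-m/k))$, so $n_k\ge k$ if $m$ is large enough. By maximality,
$$\psi_{n_k+i}\le\exp(|i|/k)\,\psi_{n_k},\qquad i\ge-k.$$
Hence a subsequence of $d(x_{n_k+i},x_{n_k+j})/R(x_{n_k})$ converges pointwise to a pseudometric $e$ on $\mathbb Z$. It satisfies (2.2) for all $i<j$, as well as $e(0,1)=1$ and $e(i,i+1)\le\rho^i$.

Put
$$E(i,j)=\sup_{l\in\mathbb Z}\rho^{-l}e(i+l,j+l).$$
This is a finite pseudometric with $E(0,1)=1$ and $E(i+1,j+1)=\rho E(i,j)$. It satisfies (2.2) by monotonicity and homogeneity. The shift induces a similarity of ratio $\rho$ on the completion of the metric quotient of $(\mathbb Z,E)$. By continuity, this similarity is a $\Phi$-contraction. $\square$

For symmetric coefficients in (1.1), comparing consecutive steps gives the familiar bound $(a+b+c)/(1-b-c)$ for the rate. When $b,c>0$, the true worst-case rate is strictly smaller.

**Theorem 4.2.** Let $b_1=b_2=b>0$, $c_1=c_2=c>0$ and $a\ge0$ satisfy (2.6). Put $A=a+b+c$ and $B=1-b-c$. The equation
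$$(2b+cB)r^2-(A+2bc-aB)r+cA=0\tag{4.1}$$
has positive real roots. If $r_*$ is the smaller one, then the largest rate of a Picard orbit of a mapping satisfying (1.1) is
$$\rho_*=\frac{a+b+c-2br_*}{1-b-c}.$$

*Proof.* By (2.6), $a+2c<1$ and $2b+c<1$. Hence $B>0$ and $\rho_0=(a+c)/(1-c)<1$.

Let $\rho>\rho_0$ and put $\gamma=(1-c)\rho-a-c>0$. The polynomial
$$cr^2-(\rho-a)r+c\rho\tag{4.2}$$
takes the values $c\rho$, $-\gamma\rho$ and $-\gamma$ at $0$, $\rho$ and $1$. So it has exactly one root $r=r(\rho)$ in $(0,\rho)$. This root is less than $1$ and depends continuously on $\rho$. Define
$$G(n)=1+\rho^n-2r^n,\qquad\mathcal Lf(n)=(\rho-a)f(n)-cf(n+1)-c\rho f(n-1).$$
Then $G(0)=0$ and $\mathcal LG(n)=\gamma(1+\rho^n)$.

For an orbit with $d(x_i,x_j)=\rho^if(j-i)$, $i\le j$, condition (1.1) on the orbit is equivalent to
$$\mathcal Lf(n)\le b\,f(1)(1+\rho^n),\qquad n\ge1.\tag{4.3}$$
For $f=G$ this becomes
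$$\gamma\le b(1+\rho-2r).\tag{4.4}$$

Suppose that (4.4) holds. Consider the rectangles $Q_n=[0,(\rho/r)^n]\times[0,r^n]$, $n\ge0$, with the area of the symmetric difference as metric. Then $d(Q_i,Q_j)=\rho^iG(j-i)$ for $i\le j$, so $TQ_n=Q_{n+1}$ satisfies (1.1).

If $\rho\ge1$, nonzero distances are at least $2(1-r)$. The space is then complete and $T$ has no fixed point, contrary to Theorem 2.10. Hence $\rho<1$. Adding the empty set as a fixed point completes the space, and we obtain an orbit of rate $\rho$.

Conversely, suppose that $\rho\in(\rho_0,1)$ is a rate. Theorem 4.1 gives a sequence $f$ satisfying (4.3), with $f(0)=0$, $f(1)=1$ and $0\le f\le1/(1-\rho)$. The bounded sequence $w=f-(b/\gamma)G$ has $w(0)=0$ and $\mathcal Lw\le0$. Therefore $\mu=\sup_nw(n)\ge0$ satisfies
$$(\rho-a)\mu\le c(1+\rho)\mu,$$
that is, $\gamma\mu\le0$. Thus $w(1)\le0$, which is (4.4).

Inequality (4.4) holds for $\rho$ near $\rho_0$, because $\gamma\to0$ while $1+\rho-2r>1-\rho$. It fails for $\rho\ge1$. So it has a largest solution $\rho_*\in(\rho_0,1)$, and $\rho_*$ is the largest rate.

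At $\rho_*$ equality holds in (4.4), which means $\rho_*=(A-2br(\rho_*))/B$. Substituting this in (4.2) shows that $r(\rho_*)$ solves (4.1). The product of the roots of (4.1) is positive, so both roots are positive. A smaller root $r'$ would give $\rho'=(A-2br')/B>\rho_*$, with $r'=r(\rho')$ and equality in (4.4). This contradicts the choice of $\rho_*$, so $r(\rho_*)=r_*$. $\square$

**Example 4.3.** For $k>0$, consider the sum of the Kannan and Chatterjea conditions,
$$d(Tx,Ty)\le k\,[\,d(x,Tx)+d(y,Ty)+d(x,Ty)+d(y,Tx)\,].$$
The theorems of Hardy–Rogers and Bogin cover $k\le1/4$. By Theorem 2.10, a fixed point is guaranteed exactly when $k<3/10$. At $k=3/10$, the shift on $\mathbb Z$ with $d(i,j)=1-3^{-|i-j|}$ is a counterexample.

For $k<3/10$, the fixed point is unique and the Picard iteration is $T$-stable by Theorem 2.9. By Theorem 4.2, its worst-case rate is
$$\rho_*=\frac{2k}{1-2k}\left(1-\frac{1+k-\sqrt{1-4k+5k^2}}{3-2k}\right).$$

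| $k$ | Classical bound $2k/(1-2k)$ | Exact rate $\rho_*$ |
|---|---|---|
| 0.10 | 0.2500 | 0.2238 |
| 0.20 | 0.6667 | 0.5211 |
| 0.25 | 1.0000 | 0.7236 |
| 0.28 | 1.2727 | 0.8771 |
| 0.29 | 1.3810 | 0.9361 |

Table 1. The classical bound and the exact worst-case rate in Example 4.3.
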